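# Exact Conditions for the Large-Numbers Limit of Specificity

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-specificity of a statistical model is the mean λ-th power of the distance from a model instance to the nearest of $n$ training points. We consider i.i.d. training points in $\mathbb R^d$, a fixed $\lambda>0$, and arbitrary model and training distributions. For each $a>0$ we give necessary and sufficient conditions for $n^a$ times the specificity to converge to a positive finite constant, both in probability and almost surely. We then characterise the model densities for which the usual integral formula for the limit holds almost surely for every training distribution. Finite mixtures of non-degenerate Gaussians are among them. An example shows that the weak law can hold while the strong law fails, even for uniform training data.

## 1 Introduction

A generative model can be assessed by measuring how far its instances fall from the training set. The resulting score is the specificity. Twining and Taylor [14] argued, by a local Poisson approximation, that for model density $f$ and training density $g$ the λ-specificity $S_n$ satisfies

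$$n^{\lambda/d}S_n\longrightarrow \beta\int f g^{-\lambda/d},\tag{1}$$

with an explicit constant $\beta$. This links specificity to cross-entropy, but their argument does not determine when, or in what sense, (1) holds.

The same quantity is the distortion of a random quantiser, where the formula goes back to Zador [17]. Graf and Luschgy [4, Theorem 9.1] reduce convergence of the mean to uniform integrability. The closest earlier work is that of Cohort [1]. He proves a weak law, essentially when a negative power of a lower derivative of the training distribution is integrable under the model, and a strong law when the model also has a bounded ε-potential. Yukich [16] obtains variance asymptotics and central limit theorems. Reygner and Touboul [13] prove convergence of the mean under continuity, minimal-mass and moment assumptions. For the related nearest-neighbour graph of a single sample, finiteness of the limiting integral is known not to suffice [11].

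These laws of large numbers give sufficient conditions, and they place regularity assumptions on the training distribution, which in practice is unknown. We address both points, for i.i.d. training data and fixed $\lambda>0$.

Theorem 1 gives necessary and sufficient conditions for the weak law and for the strong law, under any power normalisation with a positive finite limit. Neither distribution need have a density. We know of no earlier exact criterion for the strong law.

Theorem 3 identifies the model densities for which (1) holds almost surely for *every* training distribution, an infinite limit being allowed. Apart from a case in which the limit is always infinite, they are exactly those satisfying a weak reverse Hölder inequality.

## 2 The Limit of Specificity for Large Training Sets

### 2.1 Derivation

Fix a norm on $\mathbb R^d$, a power $\lambda>0$ and an integer $k\ge1$. Balls $B=B(z,r)$ are open, and $cB=B(z,cr)$. We write $|E|$ for volume and put $v_d=|B(0,1)|$. Positive constants $c,C$ may change from line to line.

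The model is a probability measure $\mu$. The training points $x_1,x_2,\dots$ are independent with law $\nu$. Let $R_n(z)$ be the distance from $z$ to the $k$-th nearest of $x_1,\dots,x_n$, counted with multiplicity, and put

$$S_n=\int R_n(z)^\lambda\,\mu(dz).$$

For $k=1$ this is the integral λ-specificity of [14].

Give the set of balls the σ-finite measure $m(dB)=\mu(dz)\,\lambda r^{\lambda-1}dr$, which we call *weight*. Call a ball *vacant* if it contains fewer than $k$ training points. Then $S_n$ is the weight of the vacant balls.

For open $V$ and $t>0$, define

$$G(V)=m\{B\subset V\}=\int \operatorname{dist}(z,V^c)^\lambda\,d\mu,\qquad \rho_t(z)=\sup\{r\ge0:\nu(B(z,r))\le t\},$$

$$\Psi(t)=m\{B:\nu(B)\le t\}=\int\rho_t^\lambda\,d\mu,\qquad \Phi(t)=\sup_{\nu(V)\le t}G(V).$$

Thus $\Phi(t)$ is the largest specificity that can be forced by emptying one open set of training probability at most $t$. In $\Psi(t)$, that set may be chosen separately for each $z$. Note that $\Phi(1)=\infty$.

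Fix $a>0$ and $0<A<\infty$. Put $\kappa=\Gamma(k+a)/\Gamma(k)$ and $\varphi_j=2^{aj}\Phi(2^{-j})$. We shall show that convergence of $n^aS_n$ to $\kappa A$ is governed by three conditions:

- **(C1)** $\Psi(t)\sim At^a$ as $t\to0$.
- **(C2)** $\varphi_j\to0$, or equivalently $\Phi(t)=o(t^a)$.
- **(C3)** $\sum_{j\ge1}\exp(-c\,\varphi_j^{-1/a})<\infty$ for every $c>0$.

Terms with $\varphi_j=0$ are read as zero. Condition (C3) implies (C2). It has the form of Prokhorov's criterion for sums of independent variables [12].

**Reduction to a Poisson process.** Let $N_s$ be an independent unit-rate Poisson counting process. Then $\Pi_s=\{x_1,\dots,x_{N_s}\}$ is a Poisson process of intensity $s\nu$. Write $S(\Pi_s)$ for its vacant weight.

The sequence $S_n$ is non-increasing, $N_s/s\to1$, and $N_s$ takes every non-negative integer value. Hence $n^aS_n\to\kappa A$ is equivalent to $s^aS(\Pi_s)\to\kappa A$, both in probability and almost surely.

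Suppose $\Psi(t_0)<\infty$ for some $t_0\in(0,1)$. Let $m_0$ be $m$ restricted to $\{\nu(B)\le t_0\}$, and let $F_s$ be the $m_0$-weight of the balls vacant for $\Pi_s$. Then

$$s^a\big(S(\Pi_s)-F_s\big)\to0\quad\text{almost surely}.\tag{2}$$

Indeed, $\rho_{t_0}(z)\ge\|z\|-C$, so $\mu$ has a finite λ-th moment and $S_k<\infty$. Given $x_1,\dots,x_k$, the balls with $\nu(B)>t_0$ that are vacant after $n$ points have expected weight at most $S_k\,\mathbb P(\mathrm{Bin}(n-k,t_0)<k)$. This remains summable after multiplication by $n^a$, which proves (2).

Let $\xi$ have the Gamma$(k,1)$ law, and put $\pi(x)=\mathbb P(\xi\ge x)$. A ball is vacant for $\Pi_s$ with probability $\pi(s\nu(B))$. If $\chi\ge0$ is bounded, non-increasing and exponentially decaying, then (C1) gives

$$s^a\int\chi(s\nu(B))\,m_0(dB)\to A\int_0^\infty\chi(x)\,ax^{a-1}dx.\tag{3}$$

To see this, integrate over the level sets of $\chi$ and use dominated convergence, with the bound $\Psi(\min(t,t_0))\le Ct^a$. That bound alone shows that the left side is $O(1)$. For $\chi=\pi$ the limit is $\kappa A$.

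**Sufficiency.** We need two tail bounds, which are proved in the Appendix. For $0<\varepsilon\le\frac12$ put

$$\pi_\varepsilon(x)=\sup_{y\ge(1-\varepsilon)x}e^{\varepsilon y}\pi(y).$$

This function is admissible in (3), and it decreases to $\pi$ as $\varepsilon\downarrow0$.

**Lemma A.** *Let $s,t>0$ and $K=\int\pi_\varepsilon(s\nu(B))\,dm_0+2^\lambda\pi_\varepsilon(0)\Phi(t)$. For $y>K$,*

$$\mathbb P(F_s>y)\le\frac K{y-K}\exp(-\varepsilon^2st/5^d).$$

**Lemma B.** *Let $s>0$ and $0<t\le t_0$, with $\Psi(t)>0$. Let $M\ge1$ be an integer, and let $D\in(0,\infty)$ satisfy $D\ge2^\lambda\Phi(5^dMt)$. Then*

$$\mathbb P\Big(F_s<\int_{\nu(B)\le t}\pi(s\nu(B))\,dm-2D\Big)\le\Big(1+\frac D{st\Psi(t)}\Big)^{-M/2}.$$

Assume (C1) and (C2), and let $\delta>0$. Choose $\varepsilon$ and $T$ so that the limits in (3) for $\chi=\pi_\varepsilon$ and $\chi=\pi1_{[0,T]}$ differ from $\kappa A$ by less than $\delta/4$. Then choose $\eta>0$ with $2^\lambda\eta\max(2,\pi_\varepsilon(0))\le\delta/4$.

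Let $\tau(s)$ be the largest number $2^{-j}$, $j\ge1$, with $\Phi(2^{-j})\le\eta s^{-a}$. By (C2) it exists, and $s\tau(s)\to\infty$. Apply Lemma A with $t=\tau(s)$. Apply Lemma B with

$$t=T/s,\qquad D=2^\lambda\eta s^{-a},\qquad M=\lfloor s\tau(s)/(5^dT)\rfloor .$$

Since $st\Psi(t)=O(s^{-a})$ in the second application, we obtain for all large $s$

$$\mathbb P\big(|s^aF_s-\kappa A|>\delta\big)\le Ce^{-cs\tau(s)}.\tag{4}$$

This proves convergence in probability.

Now assume (C3) as well, and let $s_i=\theta^i$ with $\theta>1$. Group the indices $i$ according to the value $\tau(s_i)=2^{-j-1}$, $j\ge0$. In group $j$, maximality gives $\Phi(2^{-j})>\eta s_i^{-a}$, that is,

$$s_i\tau(s_i)>\tfrac12(\eta/\varphi_j)^{1/a}.$$

Within a group, the left sides belong to a geometric progression of ratio $\theta$. So each group contributes a finite amount to $\sum_ie^{-cs_i\tau(s_i)}$, and for large $j$ it contributes at most $C\exp(-\frac c2(\eta/\varphi_j)^{1/a})$.

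By (C3), (4) and the Borel–Cantelli lemma, $s_i^aF_{s_i}\to\kappa A$ almost surely. As $F_s$ is non-increasing, letting $\theta\downarrow1$ along a sequence gives almost sure convergence as $s\to\infty$.

**Necessity of (C1).** Suppose $s^aS(\Pi_s)\to\kappa A$ in probability. We use the elementary implication

$$0\le Y\le y,\quad\mathbb EY\ge2by\quad\Longrightarrow\quad\mathbb P(Y\ge by)\ge b.\tag{5}$$

Take any family of balls of finite weight $y$, all with $\nu(B)\le1/s$. Each is vacant with probability at least $1/e$. Applying (5) to their vacant weight gives $y\le2e(\kappa A+1)s^{-a}$ for all large $s$. Hence $\Psi(t)=O(t^a)$, and we may fix $t_0$ and use (2).

Minkowski's inequality gives

$$\|F_s\|_2\le\int\pi(s\nu(B))^{1/2}\,dm_0=O(s^{-a}).$$

So $s^aF_s$ is uniformly integrable, and $s^a\mathbb EF_s\to\kappa A$. Since $\mathbb EF_s=\mathbb E\Psi(\min(\xi/s,t_0))$, this says that

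$$\int_0^\infty e^{-st}\,t^{k-1}\Psi(\min(t,t_0))\,dt\sim A\,\Gamma(k+a)\,s^{-k-a}.$$

By Karamata's Tauberian theorem and the monotone density theorem [3, XIII.5], a monotone function whose Laplace transform is asymptotic to $A\Gamma(b)s^{-b}$ at infinity, with $b>0$, is asymptotic to $At^{b-1}$ at zero. This gives (C1).

**Necessity of (C2).** We claim that for each $\varepsilon>0$ there is a $\delta>0$ such that, for all large $s$ and all open $V$ with $G(V)\ge\varepsilon s^{-a}$,

$$\mathbb P\big(\Pi_s\cap V=\emptyset,\ s^aS(\Pi_s)>\kappa A+\delta\big)\ge\delta e^{-s\nu(V)}.\tag{6}$$

Choose $\eta>0$ so that $\Psi(\eta/s)\le\frac12\varepsilon s^{-a}$ for large $s$. Then $V$ contains a family of balls, all with $\nu(B)>\eta/s$, of finite weight $y\ge\frac12\varepsilon s^{-a}$. Let $Y$ be the weight of its non-vacant members. By (5), with $2b=1-\pi(\eta)>0$, we have $\mathbb P(Y\ge by)\ge b$.

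Deleting the points in $V$ makes these balls vacant, so $S(\Pi_s\setminus V)\ge S(\Pi_s)+Y$. For large $s$ it follows that

$$\mathbb P\big(s^aS(\Pi_s\setminus V)>\kappa A+b\varepsilon/4\big)\ge b/2.$$

The processes $\Pi_s\setminus V$ and $\Pi_s\cap V$ are independent, which proves (6).

If $\varphi_j>\varepsilon$ infinitely often, then (6), with $s=2^j$ and $\nu(V)\le2^{-j}$, contradicts convergence in probability. Hence (C2) holds.

**Necessity of (C3).** Suppose the convergence is almost sure, so that (C1), (C2) and (6) hold, but the series in (C3) diverges for some $c$. Ignore the indices with $\varphi_j=0$ and finitely many initial ones.

Let $u_j\ge1$ be the largest power of two not exceeding $c\varphi_j^{-1/a}$, and put $s_j=2^ju_j$. Then $\sum e^{-u_j}=\infty$. Choose open sets $V_j$ with

$$\nu(V_j)\le2^{-j},\qquad G(V_j)\ge\tfrac12\Phi(2^{-j})\ge\tfrac12(c/2)^as_j^{-a}.$$

Among indices sharing a value of $s_j$, keep only the one with the smallest $u_j$. The $u_j$ in such a group are distinct powers of two, so at least half of the sum is retained. Relabel so that the $s_j$ increase. Then $s_j/s_i\ge2^{j-i}$ for $i<j$.

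Put $y_j=s_j\nu(V_j)\le u_j$, and let $E_j$ be the event in (6) for $s_j$ and $V_j$. For large $j$ we have $\delta e^{-y_j}\le\mathbb P(E_j)\le e^{-y_j}$, so $\sum\mathbb P(E_j)=\infty$. For $i<j$, independent increments give

$$\mathbb P(E_i\cap E_j)\le e^{-y_i}e^{-y_j(1-s_i/s_j)}\le e^{-y_i}\big(e^{1-y_j}+\exp(-2^{j-i-1})\big).$$

The two terms cover the cases $y_j\le s_j/s_i$ and $y_j>s_j/s_i$ respectively. Therefore, for large $L$,

$$\sum_{i,j\le L}\mathbb P(E_i\cap E_j)\le C\Big(\sum_{j\le L}\mathbb P(E_j)\Big)^2.$$

By the Kochen–Stone lemma [8], infinitely many $E_j$ occur with probability at least $1/C$. This contradicts almost sure convergence.

**Moments.** Assume (C1), and suppose $\nu$ has a finite moment of some positive order. A vacant ball misses one of $k$ disjoint blocks of $\lfloor n/k\rfloor$ training points. For $b\ge1$, Minkowski's inequality therefore gives

$$\|S_n\|_b\le k\int(1-\nu(B))^{n'}dm,\qquad n'=\lfloor n/k\rfloor/b.$$

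The part of the integral due to $m_0$ is $O(n^{-a})$ by (3). For $n'\ge n_0$, the rest is at most

$$(1-t_0)^{n'-n_0}\,\mathbb E\int\min_{i\le n_0}\|z-x_i\|^\lambda d\mu.$$

The expectation is finite for a large fixed $n_0$, by the moment assumption. So $n^aS_n$ is eventually bounded in each $L^b$.

We have proved the following.

> **Theorem 1.** Let $\mu,\nu$ be any probability measures on $\mathbb R^d$. Fix $\lambda>0$, $k\ge1$, $a>0$ and $0<A<\infty$. The convergence
> $$n^aS_n\to A\,\Gamma(k+a)/\Gamma(k)$$
> holds
>
> 1. in probability if and only if (C1) and (C2) hold;
> 2. almost surely if and only if (C1) and (C3) hold.
>
> If $\nu$ has a finite moment of some positive order, then convergence in probability implies convergence in $L^b$ for every $1\le b<\infty$.

### 2.2 The Meaning of the Conditions for a Model Density

Let $\mu$ have density $f$, and let $g$ be the density of the absolutely continuous part of $\nu$. Put

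$$p=\frac\lambda d,\qquad I=\int_{f>0}fg^{-p}\in(0,\infty],\qquad\beta=\frac{\Gamma(k+p)}{\Gamma(k)\,v_d^{p}}.$$

From now on, (1) means $n^pS_n\to\beta I$.

Suppose first that $I<\infty$, so that $\mu\ll\nu$. Lebesgue's differentiation theorem gives

$$v_d\,\rho_t(z)^d/t\to1/g(z)\quad\text{for $\mu$-almost every }z.\tag{7}$$

By Scheffé's lemma, (C1) with $a=p$ and $A=v_d^{-p}I$ says that $t^{-p}\rho_t^\lambda$ converges in $L^1(\mu)$. This implies (C2), because for $\nu(V)\le t$ we have $G(V)\le\int_V\rho_t^\lambda d\mu$, and $\mu(V)\to0$ uniformly as $t\to0$.

> **Corollary 2.** Suppose $\mu$ has a density and $I<\infty$. Then (1) holds in probability if and only if $t^{-p}\Psi(t)\to v_d^{-p}I$. It holds almost surely if and only if, in addition, (C3) holds with $a=p$.

To deal with $I=\infty$ we truncate. For every $f$, every $\nu$ and every finite $L>0$,

$$\int f\min(nv_dR_n^d,L)^p\to\int f\,\mathbb E\min(\xi/g,L)^p\quad\text{almost surely}.\tag{8}$$

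Indeed, for almost every $z$, the number of training points in the ball of volume $y/n$ about $z$ is binomial with mean tending to $yg(z)$. So $nv_dR_n(z)^d\to\xi/g(z)$ in law on $[0,\infty]$, and the expectations in (8) converge.

We may replace $f$ by $\min(f,L')$, since the error is at most $L^p\int(f-L')_+$. Moving one training point then changes the integrand only on two balls of volume $L/n$, so it changes the integral by $O(1/n)$. McDiarmid's bounded differences inequality [9] bounds the probability of any fixed deviation from the mean by $2e^{-cn}$. This proves (8).

Letting $L\to\infty$ shows that (1) holds almost surely whenever $I=\infty$.

### 2.3 Models That Need No Assumption on the Training Distribution

Put $q=1+p$ and $h=f^{1/q}$. Write $h(E)=\int_Eh$ and $J(E)=\int_{E\cap\{f>0\}}fg^{-p}$. If $I<\infty$, Hölder's inequality gives

$$h(E)^q\le\nu(E)^pJ(E).\tag{9}$$

So if $\int h=\infty$, then $I=\infty$ for every $\nu$, and (1) always holds. Otherwise the relevant condition is the following.

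**(R)** There are $C,\delta>0$ such that $|B|^p\mu(B)\le C\,h(2B)^q$ for every ball with $h(2B)\le\delta$.

This is a weak reverse Hölder inequality: it bounds the average of $h^q$ over $B$ by a multiple of the $q$-th power of the average of $h$ over $2B$. Conditions of this type govern weighted inequalities for the minimal operator [2].

**Sufficiency of (R).** By §2.2 we may assume $I<\infty$. Take $t<1$ with $t^pI\le\delta^q$. By (9), the inequality in (R) applies whenever $\nu(2B)\le t$.

We use a Whitney covering. Let $\ell$ be a 1-Lipschitz function with $0\le\ell\le\rho_t$. Choose a maximal disjoint family of balls $B(z_i,\ell_i/10)$, where $\ell_i=\ell(z_i)>0$, and put $B_i=B(z_i,\ell_i/4)$. These balls have two properties.

- They cover $\{\ell>0\}$. If $\ell(z)>0$, maximality gives an $i$ with $\|z-z_i\|<(\ell(z)+\ell_i)/10$. Hence $\|z-z_i\|<2\ell_i/9$.
- No point lies in more than $18^d$ of the balls $2B_i$. If $x\in2B_i$, then $\ell_i/2<\ell(x)<3\ell_i/2$. The corresponding disjoint balls therefore have radii above $\ell(x)/15$ and lie in $B(x,6\ell(x)/5)$.

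Since $\ell\le5\ell_i/4$ on $B_i$ and $\nu(2B_i)\le t$, condition (R) gives

$$\int_{B_i}\ell^\lambda d\mu\le C\,h(2B_i)^q.\tag{10}$$

First take $\ell=\rho_t$, which is finite and 1-Lipschitz. Let $E_L=\{\rho_t^d>Lt\}$. If $B_i$ meets $E_L$, then $2B_i\subset E_{L'}$, where $L'=(2/5)^dL$. By (9), (10) and the bounded overlap,

$$t^{-p}\int_{E_L}\rho_t^\lambda d\mu\le CJ(E_{L'}).$$

By (7), the upper limit of the right side as $t\to0$ is at most $CJ(\{v_dg\le1/L'\})$. This tends to zero as $L\to\infty$. Together with bounded convergence for $\min(\rho_t^d/t,L)^p$, it gives $t^{-p}\Psi(t)\to v_d^{-p}I$.

Next take $\ell=\operatorname{dist}(\cdot,V^c)$, where $V$ is open and $\nu(V)\le t$. All the $2B_i$ lie in $V$, so (10) gives

$$G(V)\le C\Big(\sum_ih(2B_i)\Big)^q\le C\,h(V)^q.$$

Let $u$ be the density of $h\,dz$ with respect to $\nu$, so that $\int u^qd\nu=I$. Let $u^*$ be its decreasing rearrangement on $(0,1)$, and put $U(t)=t^{-1}\int_0^tu^*$. Then $h(V)\le tU(t)$, so $\varphi_j\le C2^{-j}U(2^{-j})^q$ for all $j\ge j_0$, say. Since $U$ is non-increasing, Hardy's inequality gives

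$$\sum_{j\ge j_0}\varphi_j\le C\int_0^1U^q\le C\,(q/p)^q\,I<\infty.$$

Finally, $\exp(-c\varphi^{-1/p})\le C\varphi$, so (C3) holds. Corollary 2 now gives (1) almost surely.

**Necessity of (R).** Suppose $\int h<\infty$ and (R) fails. Choose balls $B_j$, $j\ge1$, with

$$0<h(2B_j)\le2^{-j},\qquad|B_j|^p\mu(B_j)>4^jh(2B_j)^q.$$

Define

$$\omega=1+\sum_j\frac{2^{-j}}{h(2B_j)}1_{2B_j},\qquad g=c_0\,h\,\omega^{-1/p},$$

where $c_0$ makes $g$ a probability density. Then $I=c_0^{-p}\int h\omega=c_0^{-p}(1+\int h)<\infty$. The positive masses $t_j=\int_{2B_j}g$ satisfy

$$t_j^p\le c_0^p\,2^jh(2B_j)^q\to0.$$

Take $n_j=\lfloor1/(2t_j)\rfloor$. With probability at least $\frac12$, none of the first $n_j$ training points lies in $2B_j$. In that event $R_{n_j}$ is at least the radius of $B_j$ throughout $B_j$, so for large $j$

$$n_j^pS_{n_j}\ge c\,t_j^{-p}|B_j|^p\mu(B_j)\ge c\,2^j.$$

This completes the proof of our second main result.

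> **Theorem 3.** Fix a model density $f$, $\lambda>0$ and $k\ge1$. Formula (1) holds almost surely for every training distribution $\nu$ if and only if either $\int f^{d/(d+\lambda)}=\infty$ or (R) holds.
>
> If neither holds, there is a training density with $I<\infty$ for which $n^{\lambda/d}S_n$ is not even bounded in probability.

### 2.4 Generalisations

#### 2.4.1 Other Dimensions

Theorem 1 does not require the data to have full dimension. Suppose that $\mu\le C\nu$. Suppose also that, for some $d'>0$ and $\mu$-almost every $z$,

$$\nu(B(z,r))\ge cr^{d'}\ \ (r\le1),\qquad \lim_{r\to0}r^{-d'}\nu(B(z,r))=\vartheta(z)<\infty,$$

with $c$ independent of $z$. Then $\rho_t^{d'}\le t/c$ for $t<c$. Bounded convergence gives (C1) with $a=\lambda/d'$, and $\Phi(t)\le Ct^{a+1}$ gives (C3). Hence

$$n^{\lambda/d'}S_n\to\kappa\int\vartheta^{-\lambda/d'}d\mu\quad\text{almost surely}.$$

#### 2.4.2 Other Distances

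For images with $d$ pixels and windows $Q_i\ni i$, the unsymmetrised shuffle distance is

$$\mathcal D(z,x)=\sum_i\min_{j\in Q_i}|z_i-x_j|=\min_\sigma\|z-x\circ\sigma\|_1.$$

The minimum is over maps $\sigma$ with $\sigma(i)\in Q_i$ for all $i$. In [14] it is conjectured that a relation resembling (1) may hold approximately for this distance. Let $R_n'$ and $S_n'$ be defined using $\mathcal D(z,x)$, with $z$ the model instance, and let $R_n$, $S_n$, $v_d$ and $\beta$ refer to the $\ell^1$ norm.

If $z$ has distinct coordinates, a non-injective $\sigma$ gives $\|z-x\circ\sigma\|_1\ge\min_{i\ne j}|z_i-z_j|$. For small $r$, the set $\{x:\mathcal D(z,x)<r\}$ is therefore the disjoint union of the balls $B(z\circ\sigma^{-1},r)$ over the admissible *permutations* $\sigma$. Put

$$\bar g(z)=\sum_\sigma g(z\circ\sigma^{-1}),$$

the sum being over those permutations.

For every $x$, the set $\{z:\mathcal D(z,x)<r\}$ has volume at most $Cr^d$. The proof of (8) thus applies with $R_n'$ and $\bar g$ in place of $R_n$ and $g$.

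Since $R_n'\le R_n$, the amount lost by truncation is no larger for $R_n'$ than for $R_n$. If $I<\infty$ and (1) holds almost surely, the latter loss tends to $\int f\,\mathbb E((\xi/g)^p-L^p)_+$. This vanishes as $L\to\infty$, and we obtain the following.

> **Corollary 4.** Suppose $\mu$ has density $f$, $I<\infty$, and (1) holds almost surely for the $\ell^1$ norm. Then $n^{\lambda/d}S_n'\to\beta\int f\,\bar g^{-\lambda/d}$ almost surely.

## 3 Examples

### 3.1 Gaussian Models and Mixtures

Let $f$ be a bounded non-increasing function of $\|z-z_0\|_*$, for some norm $\|\cdot\|_*$ with balls $B_*$. This includes all non-degenerate Gaussian and Student densities. We verify (R).

Take $z_0=0$, and choose $\theta>0$ with $B_*(z,2\theta r)\subset B(z,r)$ for all $z$ and $r$. Fix $r_0>0$ such that $h$ is bounded away from zero on $B_*(0,r_0)$, and take $0<\delta<h(B_*(0,r_0))$. Let $B$ have radius $r$, with $h(2B)\le\delta$, and let $z\in B$.

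- If $\|z\|_*\ge\theta r$, consider the $*$-ball of radius $\theta r$ centred at $(1-\theta r/\|z\|_*)z$. It lies in $2B$, and $h\ge h(z)$ on it.
- Otherwise $B_*(0,\theta r)\subset2B$. The choice of $\delta$ forces $\theta r<r_0$. Since $h$ is bounded, $h\ge c\,h(z)$ on this ball.

Hence $\sup_Bh\le C\,h(2B)/|B|$, which implies (R).

Condition (R) also passes to finite mixtures $f=\sum w_if_i$, because $h\ge w_i^{1/q}f_i^{1/q}$ for each $i$. So for every finite mixture of such densities, (1) holds almost surely for every $\nu$. Corollary 4 applies to these models whenever $I<\infty$.

### 3.2 A Bounded Model for Which the Formula Can Fail

In the plane, let $f$ be uniform on the cusp $\{0<z_1<1,\ 0<z_2<z_1^2\}$. For $B=B(0,r)$ with $r$ small, the two sides of the inequality in (R) have orders $r^{3+2p}$ and $r^{3+3p}$. So (R) fails. By Theorem 3, some training density has $I<\infty$ although $n^pS_n$ is not bounded in probability.

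### 3.3 Comparison between the Weak and Strong Laws

Let $\nu$ be uniform on $B(0,1)$. Let $f$ be a non-increasing function of $\|z\|$ that vanishes outside this ball. Then $\rho_t\le2t^{1/d}$ on the ball for $t<1$. By (7), bounded convergence and Corollary 2, formula (1) always holds in probability.

Among sets of $\nu$-measure at most $t$, the ball $B(0,t^{1/d})$ has the largest $\mu$-measure. Using this ball also as a test set for $\Phi$, we find

$$2^{-\lambda-d}\mu(B(0,t^{1/d}))\le t^{-p}\Phi(t)\le2^\lambda\mu(B(0,t^{1/d})).$$

For a non-decreasing sequence $y_j$, the series $\sum e^{-cy_j}$ converges for every $c>0$ exactly when $y_j/\log j\to\infty$. So in this family, (1) holds almost surely if and only if

$$\mu(B(0,r))=o\big((\log\log(1/r))^{-\lambda/d}\big)\qquad(r\to0).$$

By comparison, a bound on the potential $\int\|z\|^{-\varepsilon}d\mu$ forces $\mu(B(0,r))=O(r^\varepsilon)$.

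For an explicit example, take $f$ supported on a small ball about the origin and proportional there to

$$\|z\|^{-d}\big(\log(1/\|z\|)\big)^{-1}\big(\log\log(1/\|z\|)\big)^{-1-p}.$$

Then the weak law holds and the strong law fails.

## 4 Discussion and Conclusions

Two deterministic functions decide whether power-normalised specificity has a positive finite constant limit. The function $\Psi$ fixes the scaling and the constant. The function $\Phi$ measures the effect of a single gap in the training set, and separates the weak law from the strong law.

For the models of §3.1, the statistic $p^{-1}\log(n^pS_n/\beta)$ converges almost surely to $p^{-1}\log\int fg^{-p}$, whatever the training distribution. This is the divergence whose limit as $\lambda\to0$ is identified with cross-entropy in [14].

Our results concern the integral specificity of a fixed model, with fixed $\lambda>0$ and $k$. They do not cover the logarithmic specificity, a power that varies with $n$, or a model refitted to the same training points.

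## Appendix: Proofs of the Tail Bounds

**A covering estimate.** For every finite measure $\sigma$ on $\mathbb R^d$,

$$m\{B:\nu(B)\le\sigma(B)\}\le2^\lambda\,\Phi\big(5^d\sigma(\mathbb R^d)\big).\tag{11}$$

Here $\Phi(0)$ is defined by the same supremum as before. The proof is a covering argument of Besicovitch–Morse type [10].

Let $V$ be the union of the half-balls $\frac12B$ over the family in (11). Cover a compact subset of $V$ by finitely many of them. Inspect the corresponding balls in order of non-increasing radius, keeping $B$ unless $\frac12B$ lies inside a ball already kept. The kept balls cover the compact set.

Suppose $x$ lies in two kept balls $B(x+re,r)$ and $B(x+r'e',r')$, the second having been kept earlier. Then $r\le r'$ and $\|e\|,\|e'\|<1$. If $\|e-e'\|\le\frac12$, we would have

$$B(x+re,r/2)\subset B(x+re',r)\subset B(x+r'e',r'),$$

contrary to the selection rule. So the vectors $e$ belonging to the kept balls through $x$ are more than $\frac12$ apart. By a volume comparison there are at most $5^d$ of them.

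Summing $\nu(B)\le\sigma(B)$ over the kept balls, and using inner regularity, gives $\nu(V)\le5^d\sigma(\mathbb R^d)$. Finally, the family has weight at most $m\{B:\frac12B\subset V\}=2^\lambda G(V)$. This proves (11).

**Proof of Lemma A.** We use a stopped version of the high-moment method for upper tails [5, 6]. Put $\tau=\varepsilon t/5^d$ and $\tilde\pi(x)=e^{\varepsilon x}\pi(x)$. For every Borel set $W$ with $\nu(W)\le\tau$,

$$\int\tilde\pi\big(s\nu(B\setminus W)\big)\,m_0(dB)\le K.\tag{12}$$

Indeed, (11) with $\sigma=\varepsilon^{-1}\nu|_W$ shows that the balls with $\nu(B\cap W)\ge\varepsilon\nu(B)$ have weight at most $2^\lambda\Phi(t)$. On them the integrand is at most $\pi_\varepsilon(0)$. On all other balls it is at most $\pi_\varepsilon(s\nu(B))$.

For a sequence of balls, write $W_i=B_1\cup\dots\cup B_i$ and $W_0=\emptyset$. Let $\mathcal A_l$ be the set of sequences of length $l$ with $\nu(W_{l-1})\le\tau$. Let $\mathcal A_l'\subset\mathcal A_l$ consist of those with $\nu(W_l)>\tau$.

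The sets $B_i\setminus W_{i-1}$ are disjoint, so

$$\mathbb P(B_1,\dots,B_l\text{ vacant})\le\prod_{i\le l}\pi\big(s\nu(B_i\setminus W_{i-1})\big)=e^{-\varepsilon s\nu(W_l)}\prod_{i\le l}\tilde\pi\big(s\nu(B_i\setminus W_{i-1})\big).$$

Let $Z_l$ and $Z_l'$ be the $m_0^{\otimes l}$-measures of the entirely vacant sequences in $\mathcal A_l$ and $\mathcal A_l'$. Integrating over $B_l,\dots,B_1$ in turn and using (12), we get

$$\mathbb EZ_l\le K^l,\qquad\mathbb EZ_l'\le e^{-\varepsilon s\tau}K^l.$$

On the event $F_s>y$, draw vacant balls independently from $m_0$, normalised by $F_s$. For any $L$, either the first $L$ draws belong to $\mathcal A_L$, or the first $l$ belong to $\mathcal A_l'$ for some $l\le L$. Hence

$$1_{\{F_s>y\}}\le y^{-L}Z_L+\sum_{l=1}^Ly^{-l}Z_l'.$$

Take expectations and let $L\to\infty$. Since $K<y$, we obtain $\mathbb P(F_s>y)\le e^{-\varepsilon s\tau}K/(y-K)$, as required. ∎

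**Proof of Lemma B.** We first delete a small part of the weight, in the spirit of the deletion method [7]. Start with the balls satisfying $\nu(B)\le t$. While some point lies in remaining balls of total weight greater than $D/M$, delete all balls containing that point.

Suppose $j\le M$ steps have been made, at points $y_1,\dots,y_j$. Every deleted ball satisfies $\nu(B)\le\sigma(B)$, where $\sigma=t\sum_i\delta_{y_i}$. By (11), the deleted weight is at most $D$. Since $M$ steps would delete more than $D$, the procedure stops earlier.

Let $w(x)$ be the weight of the remaining balls that contain $x$, and let $F'$ be the weight of the remaining balls that are vacant. Then

$$w\le D/M,\qquad\int w\,d\nu\le t\Psi(t),\qquad F_s\ge F',\qquad\mathbb EF'\ge\int_{\nu(B)\le t}\pi(s\nu(B))\,dm-D.$$

We now use Wu's inequality [15, Proposition 3.1]. Let $H$ be an integrable functional of a Poisson process with intensity $\Lambda$, and let $\Delta_xH$ be its increment when a point is added at $x$. If $\Delta_xH\le b$ and $\int(\Delta_xH)^2d\Lambda\le v$, then for $y>0$

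$$\mathbb P(H-\mathbb EH>y)\le(1+by/v)^{-y/(2b)}.$$

For $H=-F'$ we have $0\le\Delta_xH\le w(x)$. The lemma follows on taking $b=D/M$, $v=b\,st\Psi(t)$ and $y=D$. ∎
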